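# Errors Come in Integers: The Marginal Cost of a Confidence Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

At confidence threshold $t$, a wrong answer costs $K=1/(1-t)$ times as much as an abstention. Jiang (2026) determined the minimax risk of realizable binary learning under this loss, up to absolute constants, through the value $F_K$ of a leave-one-out game. We find the exact leading term of this value as $t\to1$. Every class of finite VC dimension has $F_K=rK+O(1)$ for an integer $r$, the largest rank in which the class shatters arbitrarily thick simplicial complexes. More generally, the order of the number of abstentions needed to meet an error budget depends only on the integer part of the budget.

A class with $p$ real parameters that is definable in an o-minimal structure, such as a neural network, has $r\le2p-1$ whatever its VC dimension. After $n$ examples, some learner errs with probability at most $(2p-1)/(n+1)$ and abstains with probability $O(1/n)$. Counting patterns does not explain this, since classes with growth function $m^{1+o(1)}$ can have arbitrarily large $r$. For piecewise linear classes we prove a version for every $K\ge2$ with absolute constants. For halfspaces in dimension $D$, the hard Lefschetz theorem gives $r=\lfloor D/2\rfloor$.

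## 1 Introduction

In the evaluations proposed by Kalai et al. (2025), a model may decline to answer, and a stated threshold $t$ sets the penalty for being wrong. Relative to a perfect score, declining loses $1$ and erring loses $K=1/(1-t)$. Jiang (2026) shows that the minimax loss after $n$ examples is of order $F_K/n$, where $F_K$ is the value of a leave-one-out game. For $K\ge2$, his panel systems determine $F_K$ within a factor $8$.

Fix a class of VC dimension $d$ and raise the threshold. A learner that always answers pays of order $d/n$ for each additional unit of $K$. If the star number is finite, a learner that may abstain eventually pays nothing more. Most geometric and parametric classes have infinite star number, and for them the cost keeps growing linearly.

> **Question 1.** What is the slope of $F_K$ as $t\to1$? Equivalently, how often must a learner err if it may abstain with probability $O(1/n)$, and does the VC dimension still govern the answer?

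The answer is given by a shattering dimension. A simplicial complex of rank $b$ is $q$-thick if every face with fewer than $b$ points can be enlarged by one point in at least $q$ ways. The *thick dimension* $r$ of a class is the largest $b$ such that the class shatters a $q$-thick complex of rank $b$ for every $q$ (Section 2.2).

**Main Theorem (informal).** *For every class of finite VC dimension there is a constant $a_0$ such that*
$$rK\ \le\ F_K\ \le\ rK+a_0\qquad\text{for all }K\ge1.$$
*If the class has $p$ real parameters and is definable in an o-minimal structure, then $r\le2p-1$. Affine halfspaces in dimension $D$ have $r=\lfloor D/2\rfloor$.*

At high confidence, the number of parameters therefore bounds the sample cost, even when the VC dimension is far larger. A ReLU network with $W$ parameters and $L$ layers can have VC dimension of order $WL\log(W/L)$, and a sigmoidal network can reach order $W^2$. In both cases the slope is below $2W$.

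First, we determine the order of the number of abstentions at every fixed error budget, with no loss in the budget. This precision matters because an arbitrarily small change of the budget can move that number from bounded to linear. Second, we show that the exponent of the growth function does not bound $r$. Third, we bound $r$ by the number of parameters, with explicit bounds at finite $K$ for piecewise linear classes. Finally, we compute $r$ for halfspaces, boxes and unions of intervals, and we exhibit a class with two parameters whose abstentions grow like the inverse Ackermann function.

The results have three limits.

- Exactness refers to the leave-one-out game. Upper bounds pass to i.i.d. samples unchanged, while lower bounds on the risk lose a factor $2e$.
- Our general bound on $a_0$ is very large, so the Main Theorem says little at $t=0.9$.
- For $p$ parameters, we locate the largest possible slope only between $p$ and $2p-1$.

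### 1.1 Related work

**Reject option.** The loss is due to Chow (1970). The closest work is Jiang (2026), from which we take the game, two-sided cores and the complexes behind Theorem 2. His bound $F_K\le Kd$ does not separate the slope from the VC dimension. His entropy bound $K\log\Pi(m)/\log K$, where $\Pi$ is the growth function, diverges with the sample size for infinite classes. Step 1 of our proof is a variant of his peeling argument. The new ingredient is the passage from an arbitrary core to a complex of bounded rank with no loss in the degree that counts errors. Sequential trade-offs between errors and abstentions were studied by Sayedi et al. (2010), Zhang and Chaudhuri (2016) and Blanchard et al. (2026).

**One-inclusion graphs.** We use the predictor of Haussler et al. (1994) on random subsets, as in the packing argument of Haussler (1995). Thick complexes are relatives of the pseudo-cubes of multiclass and list learning (Brukhim et al., 2022; Charikar and Pabbaraju, 2023), whose dimension bounds the multiclass one-inclusion density (Pabbaraju, 2026). There the division into coordinates and labels is given. Here it has to be found inside a binary class.

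**Parametric classes.** Definable classes with $p$ parameters have $\Pi(m)=O(m^p)$ (Johnson and Laskowski, 2010; Aschenbrenner et al., 2016). Consistent learners thus have error $O((p\log n+C)/n)$, with $C$ depending on the class (see Filmus et al., 2026). Our learner removes both the logarithm and $C$ from the error, at the price of $O(1/n)$ abstention. Standard feedforward architectures, including transformers of fixed input length, are definable (Kratsios et al., 2026). Our geometric arguments adapt vertical decompositions (Chazelle et al., 1991; Ezra et al., 2020) and Kalai's (1991) derivation of face inequalities from the Lefschetz property (see also Adiprasito, 2018).

## 2 Setting and thick complexes

### 2.1 Loss, minimax risk and the leave-one-out game

**Loss and minimax risk.** Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ be a class on a countable domain, with VC dimension $1\le d<\infty$. A learner receives $n$ i.i.d. points labeled by some $h\in\mathcal H$. Its risk is its probability of abstaining on a fresh point plus $K\ge1$ times its probability of erring there. The minimax risk over distributions and targets is $M_n(\mathcal H,K)$. Jiang indexes the same quantities by $\lambda=K-1$. The class is *nontrivial* if two of its members agree at one point and differ at another.

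**The game.** For finite $U$ and $V\subseteq\{0,1\}^U$, the graph $G(V)$ joins two patterns if they differ in a single coordinate, the *direction* of the edge. On each edge a *rule* names an endpoint or abstains, possibly at random. For $v\in V$, let $\mathrm{err}(v)$ be the expected number of edges at $v$ on which the other endpoint is named. Let $\mathrm{abs}(v)$ be the expected number of edges at $v$ on which the rule abstains. Put
$$F_K(\mathcal H,m)=\max_{|U|\le m}\ \min_{\text{rules}}\ \max_{v\in\mathcal H|_U}\big(\mathrm{abs}(v)+K\,\mathrm{err}(v)\big),\qquad F_K(\mathcal H)=\sup_mF_K(\mathcal H,m).$$
For $\beta\ge0$, let $N_\beta(\mathcal H,m)$ be the least $N$ such that every projection on at most $m$ points has a rule with $\mathrm{err}\le\beta$ and $\mathrm{abs}\le N$ at all patterns.

We use three facts from Haussler et al. (1994).

- Any set $B\subseteq\mathcal H|_U$ spans at most $d|B|$ edges.
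- Every projection has a deterministic rule with $\mathrm{abs}=0$ and $\mathrm{err}\le d$.
- By exchangeability, rules with $\mathrm{err}\le\beta$ and $\mathrm{abs}\le N$ on all projections on at most $n+1$ points give a learner with error probability at most $\beta/(n+1)$ and abstention probability at most $N/(n+1)$.

For nontrivial classes, Jiang (2026, equation (1) and Theorem 1(a)) proves
$$\frac{F_K(\mathcal H,n+1)}{2e(n+1)}\le M_n(\mathcal H,K)\le\frac{F_K(\mathcal H,n+1)}{n+1},\qquad F_1(\mathcal H,m)\ge\frac{\min\{d,m\}}2.\tag{1}$$

### 2.2 Thick complexes

**Complexes.** A *complex* $Y$ is a nonempty finite family of finite sets, its faces, that is closed under subsets. It is *$q$-thick of rank $b$* if its faces have at most $b$ points and each face with fewer than $b$ points lies in at least $q$ faces with one more point. If $f_i$ is the number of faces with $i$ points, double counting gives
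$$b\,f_b\ge q\,f_{b-1},\qquad f_b\ge q^b/b!\,.\tag{2}$$
The class *shatters* a complex $Y$ with vertex set $U\subseteq\mathcal X$ if some *center* $c\in\{0,1\}^U$ has $c\oplus\mathbf 1_\sigma\in\mathcal H|_U$ for all $\sigma\in Y$. Here $\oplus$ is addition modulo $2$.

Let $q_b(\mathcal H,m)$ be the largest $q\ge0$ for which $\mathcal H$ shatters a $q$-thick complex of rank $b$ on at most $m$ points. It is nonincreasing in $b$ and vanishes for $b>d$. The *thick dimension* $r(\mathcal H)$ is the largest $b\ge1$ with $\sup_mq_b(\mathcal H,m)=\infty$, or $0$ if there is none. Thus $r=0$ exactly when the star number is finite.

**Cores and shadows.** For positive integers $a,b$, an *$(a,b)$-core* of $G(V)$ is a pair of disjoint nonempty sets $A,W\subseteq V$ such that each member of $A$ has at least $a$ neighbors in $W$ and each member of $W$ has at least $b$ neighbors in $A$.

The *shadow* $\partial\mathcal E$ of a family $\mathcal E$ of $b$-sets consists of their $(b-1)$-subsets. A nonempty family is *$q$-rich* if each set of its shadow lies in at least $q$ members. The subsets of the members then form a $q$-thick complex of rank $b$. We will use the following fact:
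$$|\mathcal E|\ge q\,|\partial\mathcal E|>0\quad\Longrightarrow\quad\mathcal E\text{ has a $q$-rich subfamily.}\tag{3}$$
To see this, repeatedly pick a set of the current shadow that lies in fewer than $q$ members, and delete those members. Fewer than $q|\partial\mathcal E|$ members are deleted in total.

**Example.** Intervals on the line have $d=2$ and $r=1$. The singletons give complexes of rank $1$ and any thickness. The rule that predicts $0$ when all visible labels are $0$, and abstains on every other edge, has $\mathrm{err}\le1$ and $\mathrm{abs}\le4$.

## 3 Main results

### 3.1 Binary classes at every error budget

**Theorem 1 (Errors come in integers).** *Let $\mathcal H$ have VC dimension $1\le d<\infty$ and thick dimension $r$.*

*(a) Error budgets. For $\beta\ge0$, $b=\lfloor\beta\rfloor+1$ and every $m$,*
$$\Big(1-\frac\beta b\Big)q_b(\mathcal H,m)-\beta\ \le\ N_\beta(\mathcal H,m)\ \le\ (32bd)^{b+1}\big(q_b(\mathcal H,m)+1\big).$$
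*The upper bound holds with deterministic rules.*

*(b) Slope. The number $a_0=\sup_mN_r(\mathcal H,m)$ is finite, and $rK\le F_K(\mathcal H)\le rK+a_0$ for all $K\ge1$.*

*(c) Risk. One learner, which does not depend on $K$, errs with probability at most $r/(n+1)$ and abstains with probability at most $a_0/(n+1)$. If $\mathcal H$ is nontrivial, then $\liminf_nnM_n(\mathcal H,K)\ge rK/(2e)$.* (Proof in Section 4.1.)

For instance, a randomized rule allowed $j+0.99$ expected errors needs as many abstentions as the best deterministic rule allowed $j$ errors, up to constants independent of $m$.

### 3.2 The growth exponent does not determine the slope

Let $\Pi(m)=\max_{|U|\le m}|\mathcal H|_U|$. By (2), $q_b(\mathcal H,m)\le(b!\,\Pi(m))^{1/b}$. Hence Theorem 1(a) gives, for every integer $p\ge1$,
$$\Pi(m)=O(m^p)\quad\Longrightarrow\quad N_p(\mathcal H,m)=O\big(m^{p/(p+1)}\big).\tag{4}$$
No such implication holds with a bounded number of abstentions.

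**Theorem 2 (Almost linear growth, full slope).** *For every $k\ge2$ there is a class with $\Pi(m)=m^{1+o(1)}$ and $r=d=k$.* (Proof in Appendix A.)

### 3.3 When parameters bound the slope

A class is *definable with $p$ parameters* if it consists of functions $h_\theta(x)=\mathbf 1[(x,\theta)\in\Gamma]$ with $\theta\in\mathbb R^p$, where $\Gamma$ is definable in an o-minimal expansion of the real field, such as $\mathbb R_{\exp}$.

A class of functions $h_\theta$, $\theta\in\mathbb R^p$, is *$(p,g)$-linear* if for each $x$ the label $h_\theta(x)$ is a Boolean function of at most $g$ tests $\phi(\theta)\ge0$ with $\phi$ affine. The tests and the Boolean function may depend on $x$ arbitrarily.

**Theorem 3 (Counting parameters).** *Let $p,g\ge1$.*

*(a) A definable class with $p$ parameters has $r\le2p-1$ and $N_p(\mathcal H,m)=O(m^{p/(p+1)})$. Some such class has $r=p$ and $N_\beta(\mathcal H,m)=\Theta(m)$ for every $\beta<p$.*

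*(b) There is an absolute constant $C$ such that every $(p,g)$-linear class and every $K\ge2$ satisfy*
$$F_K(\mathcal H)\ \le\ C\,K\,p\Big(1+\frac{\log(2gp)}{\log K}\Big).$$
*For $g\ge\max\{4,p\}$, some $(p,g)$-linear class attains this order at all $K\ge2$.* (Proof in Section 4.2 and Appendix B.)

**Theorem 4 (Natural classes).** *The classes below have the stated thick dimension. For each of them, $N_\beta(\mathcal H,m)$ is $\Theta(m)$ if $\beta<r$ and is bounded if $\beta\ge r$.* (Proof in Section 4.3.)

| class | VC dimension | $r=\lim_KF_K(\mathcal H)/K$ |
|---|---|---|
| affine halfspaces in $\mathbb Q^D$ | $D+1$ | $\lfloor D/2\rfloor$ |
| axis-parallel boxes in $\mathbb Q^D$ | $2D$ | $D$ |
| unions of at most $k$ intervals in $\mathbb Q$ | $2k$ | $k$ |

Jiang's *abstention gain* $B_n=K\,M_n(\mathcal H,1)/M_n(\mathcal H,K)$ compares learners that must answer with learners that may abstain. For $r\ge1$ it levels off at order $d/r$.

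**Corollary 5 (Limiting gain).** *Let $\mathcal H$ be nontrivial. If $n+1\ge d$ and $K\ge a_0$, then $B_n\ge d/(4e(r+1))$. If $r\ge1$, then $\limsup_nB_n\le2ed/r$ for every $K$. Moreover:*

*(i) For large $K$ and $n$, some ReLU networks with at most $W$ parameters and $L$ layers gain $\Omega(L\log(W/L))$, provided that $L$ and $W/L$ exceed an absolute constant. Some sigmoidal networks with $W$ parameters gain $\Omega(W)$.*

*(ii) Intersections of $k\ge2$ halfspaces in $\mathbb Q^D$, $D\ge4$, gain $\Omega(\log k)$ as soon as $K\ge kD$ and $n+1\ge d$.* (Proof in Appendix C.)

The number of abstentions need not be bounded or linear, even with two parameters. Let the examples be nonvertical segments in the plane with rational endpoints. Put $h_\theta(x)=1$ if the upward vertical ray from $\theta\in\mathbb R^2$ meets $x$.

**Proposition 6 (An inverse Ackermann rate).** *For this class and $1\le\beta<2$, $N_\beta(\mathcal H,m)=\Theta(\alpha(m))$, where $\alpha$ is the inverse Ackermann function.* (Proof in Appendix D.)

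## 4 Proof of Theorem 1 and the geometric bounds

### 4.1 Proof of Theorem 1

**The lower bound in (a).** Take a shattered $q$-thick complex of rank $b$ with $q\ge1$, and a rule with $\mathrm{err}\le\beta$ on the projection to its vertex set. The patterns of its top two layers are joined by $bf_b$ edges. Naming the lower endpoint of such an edge is an error for the upper one, so this action has total probability at most $\beta f_b$.

The remaining probability is at least $(b-\beta)f_b\ge(1-\beta/b)\,qf_{b-1}$, by (2). All of it counts toward $\mathrm{err}+\mathrm{abs}$ in the lower layer. Some pattern there has $\mathrm{abs}\ge(1-\beta/b)q-\beta$.

For the upper bound, fix a projection $V=\mathcal H|_U$.

**Step 1: a rule or a core.** *If $G(V)$ has no $(a,b)$-core, some deterministic rule has $\mathrm{err}\le b-1$ and $\mathrm{abs}\le a-1$.*

Every edge joins a pattern of even weight to one of odd weight. Repeatedly delete an even pattern with fewer than $a$ remaining neighbors, or an odd pattern with fewer than $b$. Since there is no core, all patterns are deleted. Mark each edge at the endpoint deleted first, with a *light* mark if that endpoint is even and a *heavy* mark if it is odd.

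Run the process again with the parities exchanged. Each pattern has now received fewer than $a$ light marks and fewer than $b$ heavy marks.

If an edge has a heavy mark, choose an endpoint carrying one and name the other endpoint. Otherwise the edge has light marks at both ends, and the rule abstains. Every error of a pattern is paid for by one of its heavy marks, and every abstention by one of its light marks.

Steps 2 to 4 show that *an $(a,b)$-core $(A,W)$ with $a=(32bd)^{b+1}q$ and $q\ge1$ yields a shattered $q$-thick complex of rank $b$ inside $U$.* Put
$$k=16bd,\qquad L=b\,2^{b+1}q,\qquad\text{so that }a/(2d)=8k^bL.$$
The core spans at least $a|A|$ and at most $d(|A|+|W|)$ edges, so $|W|\ge(a/d-1)|A|$. For each $w\in W$ fix a set $I(w)$ of $b$ directions that lead from $w$ into $A$.

**Step 2: random centers.** On every projection of $V$ fix a deterministic rule with $\mathrm{abs}=0$ and $\mathrm{err}\le d$. Let $S$ contain each point of $U$ independently with probability $\eta$.

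For $v\in V$ define a center $c_v$ that depends only on $S$ and $v|_S$. It equals $v$ on $S$. At $x\notin S$ it is the label that the rule on $V|_{S\cup\{x\}}$ predicts from $v|_S$, or the forced label if only one is possible. Let $T(v)\subseteq U\setminus S$ be the set where $v$ and $c_v$ differ.

For $x\notin S_0$ we have $\Pr(S=S_0)=\frac{1-\eta}\eta\Pr(S=S_0\cup\{x\})$. Group the pairs $(S_0,x)$ by the set $S_0\cup\{x\}$, on which the rule makes at most $d$ errors. This gives
$$\mathbb E\,|T(v)|\le d/\eta\qquad\text{for every }v\in V.\tag{5}$$

Take $\eta=1/(4b)$. By Markov's inequality and a union bound, each $w\in W$ satisfies $|T(w)|\le k$ and $I(w)\cap S=\emptyset$ with probability at least $1/2$. Fix $S$ for which this holds for at least half of $W$.

Suppose that such a $w$ has a direction $x\in I(w)\setminus T(w)$. Its neighbor $u\in A$ in direction $x$ has the same center, and $T(u)=T(w)\cup\{x\}$ has at most $k+1$ points. Each $u$ therefore arises from at most $k+1$ patterns $w$. Discard these patterns. The remaining set $W_0$ satisfies
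$$I(w)\subseteq T(w),\quad|T(w)|\le k\quad(w\in W_0),\qquad|W_0|\ge\tfrac12|W|-(k+1)|A|\ge e\,k^bL\,|A|.$$

**Step 3: reducing the rank to $b$.** Let $Z$ contain each point of $U\setminus S$ independently with probability $1/k$. Call $w\in W_0$ *kept* if $T(w)\cap Z=I(w)$. This has probability at least $k^{-b}(1-1/k)^{k-1}\ge1/(ek^b)$. Fix $Z$ with at least $L|A|$ kept patterns.

Group the patterns of $V$ by their restriction to $U\setminus Z$. Some group contains a kept pattern and has at least $L$ times as many kept patterns as members of $A$. Its members agree on $S$, so they share a center $c$.

Let $\mathcal E$ consist of the sets $I(w)$ for the kept patterns of this group. These sets are distinct, because $w|_Z=c|_Z\oplus\mathbf 1_{I(w)}$. For each $\rho\in\partial\mathcal E$, the group contains a member of $A$ whose restriction to $Z$ is $c|_Z\oplus\mathbf 1_\rho$. Hence $|\mathcal E|\ge L|\partial\mathcal E|$.

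By (3) we may replace $\mathcal E$ by an $L$-rich subfamily. It satisfies $b|\mathcal E|\ge L|\partial\mathcal E|$.

**Step 4: filling in the lower faces.** Let $Z'$ be a uniformly random subset of $Z$. Call $\sigma\in\mathcal E$ *good* if $\sigma\subseteq Z'$ and every $\rho\subseteq\sigma$ equals $\sigma'\cap Z'$ for some $\sigma'\in\mathcal E$.

Condition on $\sigma\subseteq Z'$ and fix $\rho\subseteq\sigma$. We replace the points of $\sigma\setminus\rho$ one at a time by points outside $Z'$, staying inside $\mathcal E$. At each step, richness offers at least $L\ge2b^2+b$ replacements. We inspect $2b$ of them that lie outside $\sigma$ and have not been inspected before. The step fails only if all of these lie in $Z'$, which has probability $4^{-b}$.

There are at most $b$ steps and $2^b$ sets $\rho$, so the total failure probability is at most $b2^{-b}\le1/2$. Thus $\sigma$ is good with probability at least $2^{-b-1}$. For some $Z'$, the family $\mathcal G$ of good sets has
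$$|\mathcal G|\ \ge\ 2^{-b-1}|\mathcal E|\ \ge\ q\,|\partial\mathcal E|\ \ge\ q\,|\partial\mathcal G|.$$
By (3), $\mathcal G$ has a $q$-rich subfamily. The subsets of its members form a $q$-thick complex of rank $b$. Every face $\rho$ has $c|_{Z'}\oplus\mathbf 1_\rho\in V|_{Z'}$, so the complex is shattered.

**Conclusion.** Take $|U|\le m$ and $q=q_b(\mathcal H,m)+1$. Steps 2 to 4 exclude an $(a,b)$-core. Step 1 then gives the upper bound in (a), since $b-1\le\beta$.

Part (a) with $\beta=r$ gives $a_0<\infty$, and hence $F_K(\mathcal H)\le rK+a_0$. Suppose that $\beta:=F_K(\mathcal H)/K<r$. Optimal rules have $\mathrm{err}\le\beta$ and $\mathrm{abs}\le F_K(\mathcal H)$, so $N_\beta(\mathcal H,m)$ is bounded in $m$. This contradicts (a), because $q_{\lfloor\beta\rfloor+1}\ge q_r$ is unbounded. So (b) holds. Part (c) follows from (b) and Section 2.1. ∎

### 4.2 Thick complexes in definable classes

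A family $\mathcal R$ of subsets of $\mathbb R^p$ *realizes* a finite set family $\mathcal E$ if there are regions $R_x\in\mathcal R$ and points $\theta_\sigma$, for $x\in\bigcup\mathcal E$ and $\sigma\in\mathcal E$, such that $\theta_\sigma\in R_x$ exactly when $x\in\sigma$.

We use uniform finiteness: the members of a definable family of subsets of $\mathbb R$ have boundedly many connected components (van den Dries, 1998, Chapter 3).

**Lemma 7.** *For every definable family $\mathcal R$ of subsets of $\mathbb R^p$ there is a constant $C$ such that every family $\mathcal E$ of $2p$-sets realized by $\mathcal R$ has $|\mathcal E|\le C|\partial\mathcal E|$.*

*Proof.* Write $R(\xi)\subseteq\mathbb R$ for the fiber of $R$ over $\xi\in\mathbb R^{p-1}$. Let $\ell$ bound the number of components of these fibers. Let $J_i(R,\xi)$ be the $i$th component from the left, or $\emptyset$ if there is none. We induct on $p$.

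Let $p=1$ and $\sigma=\{x,y\}$. Let $I\subseteq R_x$ and $J\subseteq R_y$ be the components containing $\theta_\sigma$. Name $x$ and $y$ so that every point of $J$ has a point of $I$ at or to the left of it, and assign the pair $(y,J)$ to $\sigma$. Suppose that $\sigma'=\{x',y\}$ receives the same pair, with $\theta_\sigma\le\theta_{\sigma'}$. The component of $R_{x'}$ containing $\theta_{\sigma'}$ then contains $\theta_\sigma$. So $x'\in\sigma$ and $\sigma'=\sigma$. Hence $|\mathcal E|\le\ell|\partial\mathcal E|$.

Let $p\ge2$ and $\theta_\sigma=(\xi_\sigma,s_\sigma)$. For each $x\in\sigma$ take the component of $R_x(\xi_\sigma)$ containing $s_\sigma$. The intersection of these intervals is already the intersection of two of them, say $J_i(R_y,\xi_\sigma)$ and $J_j(R_z,\xi_\sigma)$ with distinct $y,z\in\sigma$. Fix one such choice and call $\tau=(y,i,z,j)$ the *type* of $\sigma$. Put
$$R^\tau_x=\{\xi:\ J_i(R_y,\xi)\cap J_j(R_z,\xi)\subseteq R_x(\xi)\}.$$
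All these sets belong to one definable family in $\mathbb R^{p-1}$ that depends only on $\mathcal R$.

Let $\sigma$ have type $\tau$. If $x\in\sigma$, then $\xi_\sigma\in R_x^\tau$ by the choice of the type. If $x\notin\sigma$, the point $s_\sigma$ shows that $\xi_\sigma\notin R_x^\tau$. So the new family realizes $\mathcal E_\tau=\{\sigma\setminus\{y,z\}:\sigma\text{ has type }\tau\}$, and induction gives $|\mathcal E_\tau|\le C'|\partial\mathcal E_\tau|$.

The map $(\tau,\rho)\mapsto\rho\cup\{y,z\}$, for $\rho\in\partial\mathcal E_\tau$, takes values in $\partial\mathcal E$ and is at most $(2p\ell)^2$ to one. Summing over types gives $|\mathcal E|\le C'(2p\ell)^2|\partial\mathcal E|$. ∎

*Proof of Theorem 3(a).* Let $\mathcal R$ consist of the sets $\{\theta:(x,\theta)\in\Gamma\}$ and their complements. If a $q$-thick complex of rank $2p$ is shattered with center $c$, the regions $R_x=\{\theta:h_\theta(x)\ne c(x)\}$ realize its faces with $2p$ points. Lemma 7 and (2) give $q\le2pC$, so $r\le2p-1$.

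The bound on $N_p$ is (4) combined with $\Pi(m)=O(m^p)$ (Johnson and Laskowski, 2010). For the last claim, take the indicators of $\{\theta_1,\dots,\theta_p\}$ on $\mathbb Q$. They have $d=p$ and $q_p(\mathcal H,m)\ge m-p+1$, so Theorem 1(a) applies. ∎

### 4.3 Halfspaces and the hard Lefschetz theorem

The face ring $\mathbb R[Y]$ of a complex is the polynomial ring on its vertices modulo the monomials whose support is not a face. We use the hard Lefschetz theorem in the following form (Stanley, 1980): *if $Y$ is the boundary complex of a simplicial $D$-polytope, then some $D+1$ linear forms generate an ideal of $\mathbb R[Y]$ that contains every homogeneous element of degree greater than $D/2$.*

**Lemma 8.** *For affine halfspaces in dimension $D$ and $b=\lfloor D/2\rfloor+1$, we have $q_b(\mathcal H,m)\le b(D+1)$ for all $m$.*

*Proof.* Let $Y$ be a shattered $q$-thick complex of rank $b$, with vertex set $U$ and center $c$. Suppose that $q>b(D+1)$, so that $|U|>D+1$.

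Put $z_x=(1-2c(x))\,(x,1)\in\mathbb R^{D+1}$. For each $\sigma\in Y$ there is a linear functional $\phi_\sigma$ that is positive at $z_x$ for $x\in\sigma$ and negative at the other $z_x$. Rescale the $z_x$ by positive factors into the hyperplane $\phi_\emptyset=-1$. Perturb them within it into general position, preserving these signs. Their convex hull $P$ is a simplicial $D$-polytope.

We claim that every nonempty $\sigma\in Y$ is the vertex set of a proper face of $P$. Otherwise, by separation, the affine hull of its points meets the convex hull of the other points. This gives
$$\sum_{x\in\sigma}\mu_xz_x=\sum_{y\notin\sigma}\mu_yz_y,$$
where the coefficients on the right are nonnegative and sum to $1$. The set $\rho=\{x\in\sigma:\mu_x>0\}$ belongs to $Y$. The functional $\phi_\rho$ is nonnegative on the left side and negative on the right side, a contradiction.

Hence $\mathbb R[Y]$ is a quotient of the face ring of the boundary of $P$. Let $n_i$ count the monomials of degree $i$ whose support is a face of $Y$. The Lefschetz theorem gives $n_b\le(D+1)n_{b-1}$. By thickness, each such monomial of degree $b-1$ can be multiplied by at least $q$ new variables without leaving $Y$. Each product arises at most $b$ times. So $q\,n_{b-1}\le b\,n_b$, which gives $q\le b(D+1)$, a contradiction. ∎

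*Proof of Theorem 4.* By Theorem 1(a) and the trivial bound $N_\beta\le m$, it suffices to show that $q_{r+1}$ is bounded and that $q_r=\Omega(m)$ when $r\ge1$.

**Halfspaces.** Lemma 8 is the upper bound. Among $m$ points of the moment curve $(s,s^2,\dots,s^D)$, any $j\le\lfloor D/2\rfloor$ points $s_1,\dots,s_j$ are cut out by the halfspace $-\prod_i(s-s_i)^2\ge0$. This is the lower bound.

**Intervals.** A pattern with at most $k$ runs of ones is the sign pattern of a polynomial of degree at most $2k$. So Lemma 8 applies in dimension $2k$. Conversely, all sets of at most $k$ points are cut out.

**Boxes.** We use an exponential embedding, as in Pach and Tardos (2013). On a finite set, replace each coordinate $x_i$ by its rank, and let $B=2D+1$. For integers $l_i,u_i$, the conditions $l_i\le x_i\le u_i$ all hold exactly when
$$\sum_i\big(B^{x_i-u_i}+B^{l_i-x_i}\big)\le2D.$$
This is a halfspace in the $2D$ coordinates $B^{\pm x_i}$, so Lemma 8 bounds $q_{D+1}$.

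For the lower bound, the case $D=1$ is that of intervals. For $D\ge2$ we use staircases, as in constructions of many maximal empty boxes (Dumitrescu and Jiang, 2013). Let $q=\lfloor m/D\rfloor$ and
$$T_i=\{je_i-(q+1-j)e_{i+1}:1\le j\le q\},$$
with indices modulo $D$. A box $\prod_i[-l_i,u_i]$ with $l_i,u_i\ge0$ contains the $j$th point of $T_i$ exactly when $q+1-l_{i+1}\le j\le u_i$. So boxes cut out every set with at most one point in each $T_i$. These sets form a $q$-thick complex of rank $D$. ∎

## 5 Open directions

As $t\to1$, each further unit of penalty adds $r$ to the leave-one-out value, and for definable classes $r$ is below twice the number of parameters. First, is $r\le p$ for every definable class? Proposition 6 shows that thickness can diverge extremely slowly, so a counterexample could be hard to detect. Second, does Theorem 3(b) extend to polynomial tests of degree $\Delta$, with $\log(2gp\Delta)$ in the numerator? This would give an explicit threshold for the gain of ReLU networks. Third, can halfspaces be predicted in polynomial time with $\lfloor D/2\rfloor$ errors and polynomially many abstentions in $D$?

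## Appendix A. Almost linear growth

This appendix proves Theorem 2. Fix $k\ge2$. For each $q\ge2$, Jiang (2026, Section 4.3), using known developments of simplices of groups, obtains a finite complex $Y_q=X_{k,q,q}$ with three properties.

- Its faces are the cliques of a graph with clique number $k$.
- Its faces with $k$ points form a $q$-rich family.
- Every set of at most $2q+1$ vertices induces a chordal graph.

Place these complexes on disjoint vertex sets, and let $\mathcal H$ consist of the indicators of their faces. The shattered sets are the faces, so $d=k$. The second property gives $r=k$.

Fix $0<\varepsilon<1$. By Kostochka and Pyber (1988), there are $C$ and $\ell$ such that every graph with $m$ vertices and more than $Cm^{1+\varepsilon}$ edges contains a subdivision of the complete graph on $k+1$ vertices that uses at most $\ell$ vertices. For $q\ge\ell$ the graph of $Y_q$ has no such subgraph, since chordal graphs with clique number at most $k$ have treewidth at most $k-1$. Increase $C$ to cover the finitely many $q<\ell$. Then, for every $m$, any $m$ points of the domain span at most $Cm^{1+\varepsilon}$ edges.

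Consequently, any $m$ points can be ordered so that each has at most $2Cm^\varepsilon$ later neighbors. The patterns on these points are their cliques, so
$$\Pi(m)\le1+m(1+2Cm^\varepsilon)^{k-1}.$$
The singletons give $\Pi(m)\ge m$, and $\varepsilon$ was arbitrary. ∎

## Appendix B. Piecewise linear classes

This appendix proves Theorem 3(b). The first lemma is the description of vertical prisms in Ezra et al. (2020), in the form we need.

**Lemma B.1.** *One can assign a set $Q(\omega)\subseteq\mathbb R^p$ to every word $\omega$ of length $2p$, whose letters are affine functions on $\mathbb R^p$ or blanks, so that the following holds. If a finite set $\Phi$ of affine functions is nonnegative at $\theta$, then for some word $\omega$ of blanks and members of $\Phi$, the set $Q(\omega)$ contains $\theta$ and every member of $\Phi$ is nonnegative on it.*

*Proof.* We induct on $p$, the case $p=0$ being trivial. Write $\theta=(\xi,s)$. If $\phi$ depends on the last coordinate, let $f_\phi(\zeta)$ be its root above $\zeta\in\mathbb R^{p-1}$.

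Among the members of $\Phi$ that increase in the last coordinate, let $\phi_-$ maximize $f_\phi(\xi)$. Among those that decrease, let $\phi_+$ minimize it. Use a blank where there is no candidate. Define
$$\phi'(\zeta)=\phi(\zeta,f_{\phi_-}(\zeta)),\qquad\phi(\zeta,f_{\phi_+}(\zeta))\qquad\text{or}\qquad\phi(\zeta,0),$$
according as $\phi$ is increasing, decreasing or constant in the last coordinate.

The functions $\phi'$ are affine and nonnegative at $\xi$. Induction gives a word $\omega'$ in them. Let $\omega$ consist of $\phi_-$, $\phi_+$ and preimages of the letters of $\omega'$. This word determines $\omega'$, and hence the set
$$Q(\omega)=(Q(\omega')\times\mathbb R)\cap\{\phi_-\ge0\}\cap\{\phi_+\ge0\},$$
where blanks impose no condition. This set contains $\theta$, and at each of its points $(\zeta,s')$ we have $\phi(\zeta,s')\ge\phi'(\zeta)\ge0$. Words that never arise are assigned $\emptyset$. ∎

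**Lemma B.2.** *Let $a\ge1$ and $j\ge0$ be integers, and let $\mathcal A$ and $\mathcal W\ne\emptyset$ be finite set families. Suppose that each member of $\mathcal A$ has at least $a$ one-point extensions in $\mathcal W$, and each member of $\mathcal W$ has at least $j$ one-point deletions in $\mathcal A$. Then $|\mathcal W|\ge\binom{a+j-1}j$.*

*Proof.* This is trivial for $a=1$ or $j=0$. Otherwise pick $T\in\mathcal W$ and $x\in T$ with $T\setminus\{x\}\in\mathcal A$. The sets containing $x$ satisfy the hypothesis with $(a,j-1)$. The sets avoiding $x$ satisfy it with $(a-1,j)$, and they include a member of $\mathcal W$ because $a\ge2$. Induction and Pascal's identity finish the proof. ∎

**The upper bound.** Put
$$j=\Big\lceil\frac{2p\ln(110gd)}{\ln K}\Big\rceil,\qquad a=\lceil jK\rceil+16d+1,\qquad b=2p+j.$$
Suppose that a projection $\mathcal H|_U$ has an $(8a,4b)$-core $(A,W)$. At least $4a|A|+2b|W|$ edges join $A$ and $W$.

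*Localization.* Use the centers of Step 2 with $\eta=1/4$. Retain an edge $\{u,w\}$, with $u\in A$ and $w\in W$, if its direction is outside $S$ and $|T(w)|\le16d$. By (5), this has probability at least $1/2$. Fix $S$ that retains at least half of the edges.

Discard the retained edges with $T(u)\supset T(w)$. There are at most $(16d+1)|A|\le a|A|$ of them, so at least $a|A|+b|W|$ edges remain. Now repeatedly delete members of $A$ of degree below $a$ and members of $W$ of degree below $b$. This cannot remove all edges.

Restrict to one connected component of what is left, with common center $c$. The sets $T(u)$ and $T(w)$ form families $\mathcal A$ and $\mathcal W$ as in Lemma B.2, with degrees $(a,b)$. Each member of $\mathcal W$ has between $b$ and $16d$ points.

*A lower count.* Let $\mathcal F$ be the family of $2p$-subsets of members of $\mathcal W$. For $\rho\in\mathcal F$, the sets containing $\rho$ satisfy Lemma B.2 with $(a,j)$. So $\rho$ lies in at least $(a/j)^j>K^j\ge(110gd)^{2p}$ members of $\mathcal W$. Double counting gives
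$$|\mathcal F|\,(110gd)^{2p}\ <\ |\mathcal W|\binom{16d}{2p}\ \le\ |\mathcal W|\,(8ed/p)^{2p}.\tag{6}$$

*An upper count.* For $T\in\mathcal W$ choose $\theta_T$ that realizes $c\oplus\mathbf 1_T$ on $U$. Let $\delta>0$ be smaller than every nonzero value $|\phi(\theta_T)|$ of a test of a point of $U$. Give each point the letters $\phi$ and $-\phi-\delta$ for each of its tests, at most $2g$ letters in all. One letter of each pair is nonnegative at $\theta_T$, and its nonnegativity forces the outcome of the test.

Apply Lemma B.1 to those letters of the points of $T$ that are nonnegative at $\theta_T$. We get a word $\omega_T$ with $\theta_T\in Q(\omega_T)$ such that $h_\theta$ differs from $c$ on all of $T$ for every $\theta\in Q(\omega_T)$. If $\omega_T=\omega_{T'}$, then $T\subseteq T'$ and $T'\subseteq T$. So the words are distinct. The letters of each word come from the points of one member of $\mathcal F$, which gives
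$$|\mathcal W|\le|\mathcal F|(4pg+1)^{2p}\le|\mathcal F|(5pg)^{2p}.$$
Since $40e<110$, this contradicts (6).

Step 1 now gives $F_K(\mathcal H)\le8a+4Kb=O(K(p+j)+d)$. The tests of $d$ points have at most $\sum_{i\le p}\binom{dg}i$ joint outcomes, so $d=O(p\log2g)$. Substituting this and using $K\ge\ln K$ proves the upper bound.

**The lower bound.** Let $P=\lfloor g/2\rfloor\ge2$. The examples are pairs $(i,Z)$, where $1\le i\le p$ and $Z$ is a set of at most $P$ positive integers. Put $h_\theta(i,Z)=\mathbf 1[\theta_i\in Z]$. This class is $(p,g)$-linear and is a product of $p$ copies of one class $\mathcal H_0$.

Leave-one-out values add over products (Jiang, 2026, Appendix D), so $F_K(\mathcal H)\ge pF_K(\mathcal H_0)$. The singletons $Z$ give $r(\mathcal H_0)\ge1$, and hence $F_K(\mathcal H_0)\ge K$. On the subsets of $\{1,\dots,P\}$, the class $\mathcal H_0$ consists of the $P$ dictators and the zero function. Their value is at least $\frac1{33}\min\{P,K\log P/\log K\}$ (Jiang, 2026, Section 4.2).

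Use the second bound for $K\le\sqrt P$ and the first otherwise. This gives $F_K(\mathcal H)=\Omega\big(Kp(1+\log g/\log K)\big)$, which matches the upper bound when $g\ge p$. ∎

## Appendix C. The limiting gain

This appendix proves Corollary 5. For $n+1\ge d$, equation (1) gives $B_n\ge Kd/(4eF_K(\mathcal H))$. If $K\ge a_0$, then $F_K(\mathcal H)\le(r+1)K$, which proves the lower bound. The upper bound follows from $M_n(\mathcal H,1)\le d/(n+1)$ and Theorem 1(c).

For (i), both kinds of network are definable in $\mathbb R_{\exp}$, so $r+1\le2W$ by Theorem 3(a). There are ReLU networks in the stated range with $d=\Omega(WL\log(W/L))$ (Bartlett et al., 2019), and sigmoidal networks with $d=\Omega(W^2)$ (Koiran and Sontag, 1997). We take a domain that contains a largest shattered set.

For (ii), the class is $(k(D+1),k)$-linear. Theorem 3(b) gives $F_K(\mathcal H)=O(KkD)$ for $K\ge kD$, while $d=\Omega(Dk\log k)$ (Csikós et al., 2019). ∎

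## Appendix D. Segments

This appendix proves Proposition 6. The class is definable, so its VC dimension is finite. By Theorem 1(a) it suffices to show $q_2(\mathcal H,m)=\Theta(\alpha(m))$. The upper envelope of $m$ segments has $O(m\alpha(m))$ vertices (Hart and Sharir, 1986), and this order is attained (Wiernik and Sharir, 1988).

**Lower bound.** Perturb an extremal configuration into general position with rational endpoints. All but at most $2m$ vertices of the envelope are crossings, and distinct crossings belong to distinct pairs of segments. A point just below such a crossing cuts out exactly that pair. Nearby points cut out each of its two segments alone, and a high point cuts out the empty set. These pairs form a graph with $\Omega(m\alpha(m))$ edges, so (3) gives $q_2=\Omega(\alpha(m))$.

**Upper bound.** Let a $q$-thick complex of rank $2$ on $m'\le m$ segments be shattered with center $c$, and choose a parameter for each face. Lengthen and raise the segments slightly, and then perturb them into general position, preserving all labels at these parameters.

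Draw vertical lines through three kinds of points:

- all endpoints;
- crossings of two segments with $c=0$ that have at most one such segment above them;
- crossings of two segments with $c=1$ that have at most one such segment below them.

Each of these crossings lies on the corresponding envelope of a uniformly random subset of the segments with probability at least $1/8$, as in Clarkson and Shor (1989). So there are $O(m'\alpha(m'))$ lines. We may assume that no chosen parameter lies on one.

Within a strip between consecutive lines, the two highest segments with $c=0$ and the two lowest with $c=1$ are fixed, in order. A parameter in the strip disagrees with $c$ on the segments with $c=1$ that miss the strip, on some number of the highest segments with $c=0$, and on some number of the lowest with $c=1$. The strip therefore produces at most three patterns at distance $2$ from $c$. By (2), $qm'/2=O(m'\alpha(m'))$, so $q=O(\alpha(m))$. ∎
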